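# Learning sparse linear gene networks from polygenic profiles under linkage and hidden confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Genetical genomics aims to find out which genes regulate which. Searching for a directed acyclic graph (DAG) among marker-adjusted expressions presumes that there are no hidden confounders. Using each gene's local variant as an instrument tolerates confounders, but is limited by linkage. A cross of $n$ individuals with a genome of $\Lambda$ Morgans contains about $n\Lambda$ crossovers, so separating the loci of $p$ genes takes at least of order $p/\Lambda$ individuals.

**Results:** We show that the loci need not be separated. We consider linear networks in a biparental cross without interference, with random gene positions and allele signs. Feedback is allowed, and the sub-Gaussian errors may be arbitrarily dependent across genes. Suppose a gene has boundedly many regulators and direct loci, with bounded weights. Suppose also that every competing regulator set leaves genetic effects of squared size $\tau$ beyond its $C\log p$ largest loci. For $\Lambda=o(\log p)$, the regulators are then recovered exactly from $O(\log p)$ markers and $O\{(\log p)^2/(\Lambda\tau)\}$ individuals. This sample size is of optimal order in the worst case. A lower bound covers every network of bounded degree, even with complete sequencing. For locally tree-like networks with a common set of contracting weights, the bounds meet at $n\asymp(\log p)^{1+\kappa}/\Lambda$, where $\kappa$ is an explicit function of the weights.

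## 1 Introduction

Jansen and Nap (2001) proposed treating a segregating population as a perturbation experiment from which regulatory pathways can be read. Gao and Cui (2015) pursued this aim for a growing number of genes and a fixed number of markers. They regress expression on the markers and apply the PC-algorithm to the residuals. Their target is a Markov equivalence class, and its causal interpretation requires faithfulness and the absence of hidden confounders. However, batch, cell state and measurement error all remain in the residuals.

A second approach uses genotypes as instruments (Logsdon and Mezey, 2010; Cai *et al.*, 2013; Chen *et al.*, 2018). Recent versions allow hidden confounding together with invalid instruments (Chen *et al.*, 2024; Zou *et al.*, 2026). The usual source of identification is a variant specific to each gene. In a cross, neighbouring genes have nearly identical genotypes. Ludl and Michoel (2020) observed both difficulties in 1012 yeast segregants: mediation tests lost sensitivity to residual correlation, while instrumental variable tests made false discoveries because of linkage.

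Sparsity can reduce the number of instruments required. Pfister and Peters (2022), the closest work to ours, showed that a sparse causal effect can be identified with fewer instruments than exposures. They proved consistency of a subset search in fixed dimension. Lin *et al.* (2015) and Schur *et al.* (2026) obtained rates for penalized estimators, assuming restricted eigenvalue or related conditions on the instrumented exposures. Hütter and Rigollet (2019) used logarithmically many designed interventions, with independent errors. To our knowledge, it has not been determined whether meiosis supplies enough variation to resolve a large confounded network, or how many individuals this would take.

We answer these questions under a random placement of genes. The idea is that a gene inherits the genetic effects of its ancestors in the network. Two neighbours on a chromosome can therefore have identical local genotypes and very different genome-wide profiles. Overlap between such profiles has long been used as evidence for an edge (Zhu *et al.*, 2004), and many weak distant effects are thought to carry much of the heritability of expression (Liu *et al.*, 2019). We quantify the information in these profiles from above and below. For polygenic profiles, a power of $\log p$ individuals can suffice. If every gene is influenced by boundedly many loci, a power of $p$ is necessary.

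Section 2 describes the model and the estimator. Section 3 states the general bounds, and Section 4 evaluates them for locally tree-like networks. Section 5 discusses their scope. All proofs are in the Supplementary material that follows it.

## 2 Model and estimation

### 2.1 Background

The genome consists of chromosomes of length at least $1/2$ Morgan, with total length $\Lambda$. The genotype of an individual at position $t$ is $Z(t)\in\{-1,1\}$, as in a haploid cross or a backcross. Following Haldane (1919), $Z$ starts each chromosome with a fair sign and changes sign at the points of a unit-rate Poisson process. Chromosomes are independent. Within a chromosome, $\mathbf E Z(t)Z(t')=e^{-2|t-t'|}$.

For $L\ge1$, the *$L$-grid* cuts a chromosome of length $\ell$ into $\lceil \ell L/\Lambda\rceil$ equal intervals. It has at most $L+2\Lambda$ intervals, each of length at most $\Lambda/L$.

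We write $\|\cdot\|$ for the Euclidean norm and $x_{-D}$ for $x$ without the coordinates in $D$. Let
$$V_k(x)=\min_{|D|\le k}\|x_{-D}\|^2$$
be the sum of squares left after the $k$ largest entries are removed. The positive constants $c,C$ may change between occurrences. They are absolute unless stated otherwise.

### 2.2 Confounded network model

Gene $l$ has a locus at a known position $t_l$, with an unknown allele sign $\varepsilon_l$. The expressions of $p\ge2$ genes satisfy
$$y=Ay+\Gamma z+\eta,\qquad z_l=\varepsilon_lZ(t_l).$$
Here $A$ and $\Gamma$ are fixed $p\times p$ matrices, $A$ has zero diagonal, and $I-A$ is invertible. The regulators of gene $j$ are $\mathrm{pa}(j)=\{i:A_{ji}\ne0\}$. Cycles are permitted.

The *profile* $\theta_j$ of gene $j$ is row $j$ of $(I-A)^{-1}\Gamma$. The observed expressions are
$$Y_j=\sum_l\theta_{jl}\,\varepsilon_lZ(t_l)+e_j,\tag{1}$$
where $e$ consists of $(I-A)^{-1}\eta$ and any additive measurement error.

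**(C1)** The positions $t_l$ are uniform on the genome and the signs $\varepsilon_l$ are fair. They are mutually independent and shared by all individuals. Independently of them, $n$ individuals receive i.i.d. pairs $(Z,e)$, with $e$ independent of $Z$. For all $j$, $\|\theta_j\|\le1$ and $\mathbf E\exp(\lambda e_j)\le\exp(\lambda^2/2)$ for all $\lambda$.

The last two bounds fix a common unit of measurement. The dependence among $e_1,\dots,e_p$ is unrestricted. The next condition is needed only for a gene $j$ whose regulators are to be recovered.

**(C2)** For given $d\ge1$, $K$ and $s$, we have $|\mathrm{pa}(j)|\le d$ and $\sum_i|A_{ji}|\le K$. Row $j$ of $\Gamma$ has at most $s$ nonzero off-diagonal entries.

Thus up to $s$ unknown loci, besides its own, may act directly on gene $j$. For $T\subseteq\{1,\dots,p\}\setminus\{j\}$, put
$$\mathcal U_j(T)=\Big\{u\in\mathbb R^p:\ u_j=1,\ \mathrm{supp}(u)\subseteq T\cup\{j\},\ \sum_{i\in T}|u_i|\le K\Big\},\qquad \theta(u)=\sum_iu_i\theta_i .$$
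A *rival* of gene $j$ is such a set with $T\ne\mathrm{pa}(j)$ and $|T|\le|\mathrm{pa}(j)|$. We call it

- *$\tau$-distinguishable* if $\|\theta(u)_{-j}\|^2\ge\tau$ for all $u\in\mathcal U_j(T)$;
- *$(m,\tau)$-polygenic* if $V_m(\theta(u))\ge\tau$ for all $u\in\mathcal U_j(T)$.

The first property is the ordinary separation condition for unlinked instruments. The second asks that the separation survive the loss of any $m$ loci. Neither refers to positions or markers.

### 2.3 A two-stage estimation procedure

Choose an integer $m\ge2\Lambda$ and genotype the end points of the intervals of the $m$-grid. This gives $q\le3m$ markers. The causal loci are not typed. Let $X$ be the $n\times q$ marker matrix and $Y$ the $n\times p$ expression matrix.

In the first stage, compute
$$\hat B=(X^TX)^{-1}X^TY .$$

The second stage works with $\hat B$ and discards the residuals. For each gene $j$ and each $T$ with $|T|\le d$, compute
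$$\rho_j(T)=\min_{u\in\mathcal U_j(T)}\ \min_D\ \|(\hat Bu)_{-D}\| .$$
Here $D$ consists of the end points of the interval containing $t_j$ and of at most $s$ further intervals. For a sufficiently large absolute constant $C_0$, set
$$\delta^2=\frac{C_0m^2}{n\Lambda},\qquad H=(1+K)\sqrt{1+s}.$$
The estimate $\widehat{\mathrm{pa}}(j)$ is a smallest $T$ with $\rho_j(T)\le2H\delta$. It is empty if there is no such set or if $X^TX$ is singular.

The search for a smallest set that passes a moment test follows Pfister and Peters (2022). For fixed $d$ and $s$ it takes polynomial time.

## 3 Theoretical results

For a sufficiently large absolute constant $C_1$, chosen after $C_0$, the upper bounds assume
$$K\le p,\quad \frac1p\le\tau\le1,\quad m\ge\max\{2\Lambda,\ C_1(d+s)\log p\},\quad n\ge\frac{C_1H^2m^2}{\Lambda\tau}.\tag{2}$$

The conditional mean of $Z(t)$ given the markers is linear in the two markers flanking $t$. Let $w(t)\in\mathbb R^q$ be its coefficient vector. Let $\mathbf Z(t)\in\mathbb R^n$ and $e^j\in\mathbb R^n$ collect the values of $Z(t)$ and $e_j$ in the sample, and put
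$$\hat w_l=(X^TX)^{-1}X^T\mathbf Z(t_l),\qquad \nu_j=(X^TX)^{-1}X^Te^j .$$
By (1),
$$\hat Bu=\sum_l\theta(u)_l\,\varepsilon_l\hat w_l+\sum_iu_i\nu_i .\tag{3}$$

For the lower bounds, define
$$\tau_k=\max_jV_{k-1}(\theta_j),\qquad J_n=\sum_{k=1,2,4,8,\dots}k\log\Big(1+\frac{n\Lambda\tau_k}{k^2}\Big).$$

**Lemma 1.** *Assume (C1) and (2). Let $\mathcal E$ be the event that $X^TX$ is invertible and that $\|\hat w_l-w(t_l)\|\le\delta$ and $\|\nu_l\|\le\delta$ for all $l$. Then $\mathbf P(\mathcal E)\ge1-3p^{-2}$. Moreover, $1/3\le\|w(t)\|^2\le1$ for all $t$.*

**Lemma 2.** *Assume (C1) and (2). Fix $x\in\mathbb R^p$ with $V_m(x)\ge\tau$ and a set $D$ of at most $2s+2$ markers. For an absolute constant $c_1>0$,*
$$\mathbf P\Big(\mathcal E\ \text{ and }\ \Big\|\Big(\sum_lx_l\varepsilon_l\hat w_l\Big)_{-D}\Big\|\le c_1\sqrt\tau\Big)\le3e^{-cm}.$$

**Lemma 3.** *Assume (C1). Let $x\in\mathbb R^p$ be random, independent of the positions, signs and genomes, with $V_{k-1}(x)\le\tau_k$ for all $k$. Put $g=\sum_lx_l\varepsilon_l\mathbf Z(t_l)$, and let $\xi\sim N(0,I_n)$ be independent of everything else. Then the conditional mutual information satisfies*
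$$I(g;\,g+\xi\mid\mathbf Z)\le C(\Lambda+J_n).$$

Lemma 1 controls the first stage. By Lemma 2, a polygenic discrepancy remains visible on a coarse map except with probability exponentially small in $m$, which is enough to exclude all rivals at once. Lemma 3 limits what one gene can reveal when the whole genome is observed.

**Theorem 1.** *Assume (C1) and (2), and let gene $j$ satisfy (C2).*

*(a) If every rival of $j$ is $(m,\tau)$-polygenic, then*
$$\mathbf P\{\widehat{\mathrm{pa}}(j)\ne\mathrm{pa}(j)\}\le4p^{-2}.$$
*Hence all such genes are recovered simultaneously with probability at least $1-4/p$.*

*(b) Let $s=0$. Suppose all rivals of $j$ are $\tau$-distinguishable and all but $R$ of them are $(m,\tau)$-polygenic. Then*
$$\mathbf P\{\widehat{\mathrm{pa}}(j)\ne\mathrm{pa}(j)\}\le4p^{-2}+CRd^2(m^{-1}+\delta^2).$$

Part (b) handles reversed edges. Solving the equation of a gene regulated by $j$ for $Y_j$ gives a rival with only one unexplained locus. That rival is rejected because the locus lies away from $t_j$.

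**Theorem 2.** *Assume (C1) with $e\sim N(0,I_p)$. Take any $(A,\Gamma)$ whose skeleton has maximum degree at most $\Delta$, where $1\le\Delta\le p^{1/4}$. Relabel the genes, together with their loci, by a uniform random permutation. Consider any procedure that is given the original $(A,\Gamma)$, all positions and signs, the complete genomes and $Y$, and that lists at most $\Delta p$ pairs of genes. The expected number of listed pairs that are adjacent in the relabelled network is at most*
$$C\Delta p\,\frac{\Lambda+J_n}{\log p}.$$

The error law in Theorem 2 arises from the confounded disturbance $\eta=(I-A)e$, or from measurement error alone. Any method that is valid under arbitrary confounding must cope with it.

**Corollary.** *In Theorem 2, let $p\to\infty$ with $\Delta$ fixed and $\Lambda=o(\log p)$. Suppose a procedure finds at least $\alpha p$ adjacent pairs in expectation, for a fixed $\alpha>0$. Then, for large $p$ and some $c=c(\alpha,\Delta)$:*

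*(i) $n\ge c(\log p)^2/(\Lambda\tau_1)$;*

*(ii) if every profile has at most $L$ nonzero entries, then $1+n\Lambda\ge p^{c/L}$.*

*Moreover, let $p$ be a large power of two and $1/p\le\tau\le1/16$. There is a DAG with $p/2$ edges and $\tau_1=16\tau$ in which Theorem 1(a) recovers every edge once $n\ge C(\log p)^2/(\Lambda\tau)$.*

Thus the dependence of Theorem 1 on $p$, $\Lambda$ and $\tau$ cannot be improved in general. Some polygenicity is also necessary. By (ii), a sample size polynomial in $\log p$ requires profiles with at least of order $\log p/\log\log p$ loci.

## 4 Application to locally tree-like networks

A network can create polygenic profiles by itself, even when each locus acts directly on one gene only. Fix $d\ge2$, $\Delta$, $\gamma>0$, $K\ge1$ and positive weights $a_1,\dots,a_d$ with sum $\bar a<1$. In this section and its proofs, constants may depend on these quantities.

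**(C3)** In each row of $A$, the magnitudes of the nonzero entries form a sublist of $a_1,\dots,a_d$, with arbitrary signs. The skeleton has maximum degree at most $\Delta$. The matrix $\Gamma$ is diagonal, with $\gamma\le|\Gamma_{ll}|\le1-\bar a$.

Condition (C3) implies (C2) with $s=0$, and also $\|\theta_j\|\le1$. Define $\kappa>2$ by
$$\sum_{i=1}^da_i^{2/\kappa}=1 .$$
Call gene $j$ *$r$-regular* if the genes within skeleton distance $r$ of $j$ induce a tree without two-way edges, and each of them has $d$ regulators in the network.

**Lemma 4.** *Assume (C3), let $m\ge2$, and let $j$ be $r$-regular with $r\ge C\log m$. Put $\tau=cm^{1-\kappa}$. Every rival of $j$ is $\tau$-distinguishable. Every rival is also $(m,\tau)$-polygenic, except possibly the sets $(\{k\}\cup\mathrm{pa}(k))\setminus\{j\}$ with $j\in\mathrm{pa}(k)$. If $K=1$, there are no exceptions.*

**Theorem 3.** *Assume (C1) and (C3), and let $p\to\infty$ with $\Lambda=o(\log p)$. Use $s=0$ and $m=\lceil C_1d\log p\rceil$. For a sufficiently large constant $C_2$, put $r=C_2\log\log p$.*

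*(a) If $n\ge C_2(\log p)^{1+\kappa}/\Lambda$, the regulators of each $r$-regular gene are recovered with probability at least $1-C/\log p$. If $K=1$, they are recovered for all $r$-regular genes simultaneously with probability at least $1-4/p$.*

*(b) If $n=o\{(\log p)^{1+\kappa}/\Lambda\}$, every procedure in the setting of Theorem 2 finds only $o(p)$ adjacent pairs in expectation.*

When all but $o(p)$ genes are $r$-regular, the sample complexity is therefore of exact order
$$(\log p)^{1+\kappa}/\Lambda .$$
Above this order almost all edges are found with their directions. Below it almost none can be found, even without directions. Equal weights $a$ give $\kappa=2\log(1/a)/\log d$. For example, two regulators of weight $1/4$ give $(\log p)^5/\Lambda$.

The exponent has a simple interpretation. Singling out one gene among $p$ requires seeing about $\log p$ of its ancestral loci. The weakest of these has squared effect $(\log p)^{-\kappa}$, and it must be detected among the $n\Lambda/\log p$ recombinants in its marker interval. At this sample size the whole cross has only of order $(\log p)^{1+\kappa}$ crossovers, so a typical gene shares its local genotype exactly with $p^{1-o(1)}$ others.

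Both cyclic and acyclic networks are covered. Take a $2d$-regular graph on $p_0$ vertices with girth at least $c\log p_0$ (Erdős and Sachs, 1963), and give it an Eulerian orientation. Every gene is then $r$-regular for large $p_0$, so with $K=1$ the entire network is recovered exactly. To obtain a DAG, take $\lceil\log p_0\rceil$ layers of these vertices. Join $i$ in each layer to $j$ in the next whenever $i\to j$. The girth does not decrease, and all genes outside the first $r+1$ layers are $r$-regular.

## 5 Discussion

The resolution of a cross limits the mapping of individual loci, but it need not limit the reconstruction of a network. In the polygenic models above, the marker coefficients that covariate adjustment removes are enough to determine directed regulation. Feedback, hidden confounding and additive measurement error are all allowed.

The results have limits. They assume linearity, Haldane's model, and gene positions unrelated to the network, so clusters of functionally related genes are not covered. Theorem 1 says nothing about genes with dense direct effects, or about genes whose regulators have few ancestral loci, such as those near the top of the layered DAG. The exponent $1+\kappa$ is proved under (C3) and local regularity only. We have not optimized the dependence on $d$, $s$ and $K$. The constants are large and we report no numerical study, so the bounds describe scaling and are not design formulas.

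## Supplementary material

We use the following published results, together with the standard inequalities of Burkholder, Chernoff, Hadamard, Hoeffding and Weyl.

**(F1)** (Oliveira, 2016.) Let the $n$ rows of $X$ be i.i.d. copies of $x\in\mathbb R^q$, with $\mathbf E(v^Tx)^4\le L\{\mathbf E(v^Tx)^2\}^2$ for all $v$. If $n\ge CL\{q+\log(2/\alpha)\}$, then $X^TX\succeq(n/2)\mathbf Exx^T$ with probability at least $1-\alpha$.

**(F2)** (Hanson–Wright inequality; Rudelson and Vershynin, 2013.) If $\Pi$ is an orthogonal projection of rank $k$ and $\varepsilon$ has independent fair signs, then $\mathbf P(\|\Pi\varepsilon\|^2\le k/2)\le2e^{-ck}$.

**(F3)** (Donsker–Varadhan inequality.) For bounded $f$, $\mathbf E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbf E_Qe^f$.

The marker grid acts like the hashing sketch of Charikar *et al.* (2004). The second moment calculation for Theorem 1(b) adapts that of Nelson and Nguyen (2013). Bounding information through a discretization, as in Lemma 3, is in the spirit of Yang and Barron (1999).

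Under (2), $H\delta\le(C_0\tau/C_1)^{1/2}$. Hence $\delta$ and $H\delta/\sqrt\tau$ are as small as we wish. The event $\mathcal E$ does not involve the signs.

### S1 Proof of Lemma 1

Put $h=\Lambda/m\le1/2$. There are at most $2m$ marker intervals, with lengths in $[h/2,h]$.

Let $t$ lie at distances $a$ and $b$ from its flanking markers. By the Markov property and symmetry, the conditional mean of $Z(t)$ is an odd function of these two signs, and hence linear. The normal equations give the coefficients
$$\frac{\sinh 2b}{\sinh2(a+b)},\qquad\frac{\sinh 2a}{\sinh2(a+b)} .$$
They are nonnegative, with sum $\cosh(a-b)/\cosh(a+b)\in[1/\cosh(1/2),1]$. Therefore $1/3\le\|w(t)\|^2\le1$.

On a chromosome with spacing $h'$, the marker covariance is $(\varrho^{|i-k|})$ with $\varrho=e^{-2h'}$. Its eigenvalues are at least $(1-\varrho)/(1+\varrho)=\tanh h'\ge h/3$.

Write $x$ for the marker vector of one individual. Let $\zeta_i=(x_i-\varrho x_{i-1})/\sqrt{1-\varrho^2}$, with $\zeta_i=x_i$ at the start of a chromosome. These are martingale differences with unit variance and $\zeta_i^2\le3/h$. Every linear form in $x$ can be written as $\sum b_i\zeta_i$, and Burkholder's inequality gives
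$$\mathbf E\Big(\sum b_i\zeta_i\Big)^4\le C\,\mathbf E\Big(\sum b_i^2\zeta_i^2\Big)^2\le\frac Ch\|b\|^4 .$$
By (2), $n\ge C_1m/h$. So (F1) yields $X^TX\succeq(nh/6)I$ with probability at least $1-p^{-2}$.

Condition on such an $X$ and on the positions. Let $\xi$ be one of the $2p$ vectors $e^l$ and $\mathbf Z(t_l)-Xw(t_l)$. Its entries are independent, centred and 1-sub-Gaussian, by (C1) or by Hoeffding's lemma. Let $P$ be the projection onto the column space of $X$. A $1/2$-net of the unit sphere of that space, of size at most $5^q$, shows that $\|P\xi\|^2\le C(q+\log p)\le Cm$ with probability at least $1-p^{-3}$. In that case
$$\|(X^TX)^{-1}X^T\xi\|^2\le\frac{6Cm}{nh}\le\delta^2 .$$
A union bound completes the proof. ∎

### S2 Proof of Lemma 2

*Step 1: many intervals receive part of $x$.* Put $b_l=\min(mx_l^2/\tau,1)$. Then $\sum b_l\ge m$. Indeed, either $m$ of the terms equal 1, or no entry outside the $m$ largest is truncated and $V_m(x)\ge\tau$ applies.

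The *load* of an interval is the sum of $b_l$ over its loci. Call an interval *heavy* if its load is at least $1/8$. Suppose there are at most $k_0=\lfloor m/100\rfloor$ heavy intervals. Then the total load outside some set of $k_0$ intervals is less than $m/4$.

For a fixed set of $k_0$ intervals, the outside load is a sum of independent variables in $[0,1]$ with mean at least $0.99m$. By Chernoff's bound, it is less than $m/4$ with probability at most $e^{-0.27m}$. There are at most $\binom{2m}{k_0}\le(200e)^{m/100}\le e^{0.07m}$ such sets. Thus at least $m/100$ intervals are heavy, except with probability $e^{-m/5}$.

*Step 2: many singular values are large.* Condition on everything except the signs. Assume $\mathcal E$ and the conclusion of Step 1. Keep the odd-numbered or the even-numbered heavy intervals, whichever are more numerous, and discard those with an end point in $D$. Since $2s+2\le m/400$, there remain $k\ge m/400$ intervals with pairwise disjoint end points.

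Put $a^2=\tau/(8m)$. Choose $\tilde x$ with $|\tilde x_l|\le|x_l|$ that has sum of squares $a^2$ in each remaining interval and vanishes elsewhere. Let $M$, $\tilde M$ and $M_0$ have columns
$$x_l(\hat w_l)_{-D},\qquad\tilde x_l(\hat w_l)_{-D},\qquad\tilde x_l\,w(t_l)_{-D},$$
respectively. Write $\sigma_i$ for the $i$th largest singular value.

The matrix $M_0$ consists of $k$ blocks on disjoint rows and columns. Each block has two rows and squared Frobenius norm at least $a^2/3$. Hence $\sigma_k(M_0)\ge a/\sqrt6$.

On $\mathcal E$ we have $\|\tilde M-M_0\|_F^2\le ka^2\delta^2$, so $\sigma_{\lfloor k/2\rfloor+1}(\tilde M-M_0)\le\sqrt2a\delta$. Also $MM^T\succeq\tilde M\tilde M^T$. Weyl's inequality now gives
$$\sigma_{\lceil k/2\rceil}(M)\ge\sigma_{\lceil k/2\rceil}(\tilde M)\ge a/\sqrt6-\sqrt2a\delta\ge a/4 .$$

*Step 3: the signs do not cancel.* Let $\Pi$ project onto the leading $\lceil k/2\rceil$ right singular vectors of $M$. By (F2), except with probability $2e^{-cm}$,
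$$\|M\varepsilon\|^2\ge\frac{a^2}{16}\|\Pi\varepsilon\|^2\ge\frac{a^2k}{64}>c_1^2\tau$$
for a small absolute constant $c_1$. ∎

### S3 Proof of Theorem 1

We work on $\mathcal E$. For every $u\in\mathcal U_j(T)$, the last sum in (3) has norm at most $H\delta$.

*The true set is accepted.* Let $u$ be row $j$ of $I-A$. Then $\theta(u)$ is row $j$ of $\Gamma$. It has at most $s+1$ nonzero entries and norm at most $1+K$, so $\|\theta(u)\|_1\le H$. Choose $D$ to contain the flanking markers of these loci, so that their vectors $w(t_l)_{-D}$ vanish. By (3), $\rho_j(\mathrm{pa}(j))\le2H\delta$. It remains to reject all rivals.

*Polygenic rivals.* If such a rival exists, then $m<p$. Since $\|\hat w_l\|\le2$, the map $u\mapsto\sum_l\theta(u)_l\varepsilon_l\hat w_l$ is $2\sqrt p$-Lipschitz from the $\ell_1$ norm to the Euclidean norm.

Take a fixed $\ell_1$-net of $\mathcal U_j(T)$ with radius $c_1\sqrt\tau/(4\sqrt p)$. As $K\le p$ and $\tau\ge1/p$, it can be chosen with at most $p^{Cd}$ points. There are at most $p^d$ rivals. Counting all possible positions of gene $j$, there are at most $(2p)^{s+1}$ sets $D$.

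Apply Lemma 2 to every combination of rival, net point and $D$. The total failure probability is at most $3p^{C(d+s)}e^{-cm}\le p^{-2}$. Outside this event, every polygenic rival satisfies
$$\rho_j(T)\ge c_1\sqrt\tau/2-H\delta>2H\delta .$$
This proves (a).

*Other rivals.* Let $s=0$, so that $D$ is the pair of markers flanking $t_j$. Fix a $\tau$-distinguishable rival $T$. Let $Q$ have $k\le d+1$ orthonormal columns spanning the vectors $(\theta_i)_{-j}$, $i\in T\cup\{j\}$. Denote its rows by $Q_l^T$, $l\ne j$. With $w_l=w(t_l)_{-D}$, put
$$S=\sum_{l\ne j}\varepsilon_lw_lQ_l^T,\qquad\hat S=\sum_{l\ne j}\varepsilon_l(\hat w_l)_{-D}Q_l^T .$$

Call two loci *close* if they lie in equal or adjacent intervals. For two distinct loci this has probability at most $3/m$. Expand
$$S^TS=\sum_l\|w_l\|^2Q_lQ_l^T+\sum_{l\ne l'}\varepsilon_l\varepsilon_{l'}\langle w_l,w_{l'}\rangle Q_lQ_{l'}^T .$$
We have three bounds.

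- The first sum dominates $(1-F)I/3$, where $F$ is the sum of $\|Q_l\|^2$ over the loci close to locus $j$. Here $\mathbf EF\le3k/m$.
- The second sum has expected squared Frobenius norm at most $6k^2/m$. This is because $|\langle w_l,w_{l'}\rangle|\le1$, and the inner product vanishes unless $l$ and $l'$ are close.
- On $\mathcal E$, the mean of $\|\hat S-S\|_F^2$ over the signs is at most $k\delta^2$.

By Markov's inequality, except with probability $Cd^2(m^{-1}+\delta^2)$, we have $F\le1/4$, the second sum has norm at most $1/8$, and $\|\hat S-S\|_F\le1/10$. Then $\|\hat Sb\|\ge\|b\|/4$ for all $b\in\mathbb R^k$.

For $u\in\mathcal U_j(T)$, write $\theta(u)_{-j}=Qb$, so that $\|b\|^2\ge\tau$. Locus $j$ contributes at most $H\delta$ to $(\hat Bu)_{-D}$. Hence
$$\rho_j(T)\ge\sqrt\tau/4-2H\delta>2H\delta .$$
A union bound over the $R$ remaining rivals proves (b). ∎

### S4 Proof of Lemma 3

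Put $v_k=n\Lambda\tau_k/k^2$, and let $N$ be the smallest of $1,2,4,\dots$ with $v_N\le1$. If $N\ge2$, then $J_n\ge(N/2)\log2$. Thus $N\le C(\Lambda+J_n)$ in all cases.

*Step 1: decomposition.* Rank the loci by decreasing $|x_l|$. For each power of two $k<N$, *block $k$* consists of the ranks in $[k,2k)$. In these blocks, round $x_l$ toward zero to a multiple $\tilde x_l$ of $b=\{N/(n\Lambda)\}^{1/2}$. Put $\tilde x_l=0$ for all other loci. Then $x'=x-\tilde x$ satisfies
$$\|x'\|^2\le Nb^2+\tau_N\le2N^2/(n\Lambda).\tag{4}$$

Let $[t]_L$ be the left end of the interval of the $L$-grid that contains $t$. Haldane's model gives $\mathbf E\|\mathbf Z(t)-\mathbf Z([t]_L)\|^2\le4n\Lambda/L$. Write $g=g_1+g_2+g_3$, where
$$g_1=\sum_k\sum_{l\in\text{block }k}\tilde x_l\varepsilon_l\mathbf Z([t_l]_{kv_k}),\qquad g_2=\sum_lx'_l\varepsilon_l\mathbf Z([t_l]_N).$$
The remainder $g_3$ comes from rounding the positions. Since the signs are independent,
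$$\mathbf E\|g_3\|^2\le2\Big\{\sum_k\tau_k\frac{4n\Lambda}{kv_k}+\frac{2N^2}{n\Lambda}\cdot\frac{4n\Lambda}N\Big\}\le24N .\tag{5}$$

*Step 2: the large effects have low entropy.* For each block, record the integers $\sum\tilde x_l\varepsilon_l/b$, summed within each interval of its grid. Let $W$ be the collection of these records. Then $g_1$ is a function of $W$ and $\mathbf Z$.

The record of block $k$ has $G\le kv_k+2\Lambda$ entries, at most $k$ of them nonzero. Since $v_k>1$, its $\ell_1$ norm is at most $\sqrt{k\tau_k}/b\le k\sqrt{v_k}\le kv_k$. The number of possible records is therefore at most
$$\binom{G+k}k\,2^k\binom{\lfloor kv_k\rfloor+k}k .$$
Using $\log(1+z)\le\sqrt z$, the logarithm of this number is at most $Ck\log(1+v_k)+\sqrt{2\Lambda k}$. Summing over the blocks bounds the entropy of $W$:
$$\mathrm{Ent}(W)\le C(J_n+N+\Lambda).$$

*Step 3: the remaining effects.* Put $K_i=\mathbf E(g_ig_i^T\mid\mathbf Z)$. Given $\mathbf Z$, the differential entropy of $g+\xi$ exceeds that of $g_2+g_3+\xi$ by at most $\mathrm{Ent}(W)$. The Gaussian law maximizes entropy for given second moments, so
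$$\begin{aligned}I(g;g+\xi\mid\mathbf Z)&\le\mathrm{Ent}(W)+\tfrac12\mathbf E\log\det(I+2K_2+2K_3)\\&\le\mathrm{Ent}(W)+\tfrac12\mathbf E\log\det(I+2K_2)+\mathbf E\,\mathrm{tr}K_3 .\end{aligned}$$
The last term is bounded by (5).

Let $F$ be the matrix of sample genotypes at the left ends of the $N$-grid, and put $\Sigma=\mathbf EF^TF/n$. Each interval has probability at most $1/N$, so (4) gives $K_2\preceq\{2N/(n\Lambda)\}FF^T$. By the identity $\det(I+aFF^T)=\det(I+aF^TF)$ and concavity,
$$\mathbf E\log\det(I+2K_2)\le\log\det\{I+(4N/\Lambda)\Sigma\}.$$

In the last matrix, take successive differences of rows and of columns within each chromosome. This preserves the determinant. The first diagonal entry of each chromosome is $1+4N/\Lambda$, and every other one is at most $2+(4N/\Lambda)(4\Lambda/N)=18$. There are at most $2\Lambda$ chromosomes. Hadamard's inequality therefore bounds the log-determinant by
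$$(N+2\Lambda)\log18+2\Lambda\log(1+4N/\Lambda)\le C(N+\Lambda).$$
Adding the bounds proves the lemma. ∎

### S5 Proof of Theorem 2

Let $\pi$ be the permutation. It is independent of the positions, signs and genomes. The information about $\pi$ in the data is thus the conditional entropy of $Y$ given these variables, minus the entropy of the noise.

Use subadditivity of entropy over genes, and drop the conditioning on positions and signs. This bounds the information by a sum of $p$ terms of the form in Lemma 3, with $x_l=\theta_{\pi(j)\pi(l)}$. Consequently the reported list $\mathcal L$ satisfies
$$I(\pi;\mathcal L)\le Cp(\Lambda+J_n).$$

Let $\mu$ be the largest number of vertex-disjoint correct pairs in $\mathcal L$. The number of correct pairs is at most $2\Delta\mu$.

Suppose for the moment that $\pi$ and $\mathcal L$ are independent. Any $k$ disjoint adjacent pairs of the original network are then all carried into $\mathcal L$ with probability at most
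$$\frac{(2\Delta p)^k}{p(p-1)\cdots(p-2k+1)}\le\Big(\frac{2e^2\Delta}p\Big)^k .$$
There are at most $(\Delta p)^k/k!$ such collections. Under independence, therefore,
$$\mathbf Ep^{\mu/2}\le\sum_{k\ge0}\frac{(2e^2\Delta^2\sqrt p)^k}{k!}\le\exp(2e^2p).$$
Apply (F3) to the true joint law and the product of its marginals. This gives
$$\tfrac12(\log p)\,\mathbf E\mu\le I(\pi;\mathcal L)+2e^2p .$$
The theorem follows because $\Lambda\ge1/2$. ∎

### S6 Proof of the Corollary

For fixed $\beta>1$ and all $z>0$, splitting the sum at $k=z$ gives
$$\sum_{k=1,2,4,\dots}k\log\{1+(z/k)^\beta\}\le C_\beta z .\tag{6}$$

Theorem 2 forces $J_n\ge c\log p$. Since $\tau_k\le\tau_1$, (6) gives $J_n\le C\sqrt{n\Lambda\tau_1}$, which proves (i). In (ii), $\tau_k=0$ for $k>L$, so $J_n\le2L\log(1+n\Lambda)$.

For the last statement, put $v=16\tau$. Give $p/2$ source genes distinct rows of a Hadamard matrix, multiplied by $\sqrt{v/p}$, as their rows of $\Gamma$. Pair each source $i$ with its own target $j$. Set $A_{ji}=1/2$, and let $\Gamma_{jj}=\sqrt v/2$ be the only direct effect on $j$. Then $\tau_1=v$.

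Take $d=K=1$, $s=0$ and $m=\lceil C_1\log p\rceil$. Two distinct Hadamard rows agree in exactly half their entries. So for every rival of a target and every admissible $u$, at least $p/2-2$ entries of $\theta(u)$ have square at least $v/(4p)$. For large $p$ this gives $V_m(\theta(u))\ge v/16=\tau$, and Theorem 1(a) applies to all targets. ∎

### S7 Proof of Lemma 4

Fix a rival $T$ and $u\in\mathcal U_j(T)$. Call the elements of $U=T\cup\{j\}$ *members*. We work in the tree $\mathcal T$ of genes within distance $r$ of $j$.

Let $P_{kl}$ be the product of the weights along the directed path from $l$ to $k$ in $\mathcal T$. Set $P_{ll}=1$, and $P_{kl}=0$ if there is no such path. Put $f_l=\sum_ku_kP_{kl}$, so that $|f_l|\le1+K$.

Expand $(I-A)^{-1}$ as a sum over directed walks. A walk that starts within distance $r/2$ of $j$ and leaves $\mathcal T$ has length at least $r/2$. For such starting points $l$,
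$$|\theta(u)_l/\Gamma_{ll}-f_l|\le(1+K)\,\bar a^{r/2}/(1-\bar a).\tag{7}$$

*Step 1: some member $k$ within distance $C$ of $j$ has $|f_k|\ge c$.* If $K=1$, then $|f_j|\ge1-\bar a$, and we take $k=j$.

In general, let $T'$ consist of the elements of $T$ that are downstream of $j$ in $\mathcal T$ with no other member in between. Then
$$f_j=1+\sum_{k\in T'}f_kP_{kj}.$$
So some $k\in T'\cup\{j\}$ has $|f_kP_{kj}|\ge1/(d+1)$. Since $|P_{kj}|\le\bar a^{\mathrm{dist}(j,k)}$, this $k$ has both properties.

If $U=\{k\}\cup\mathrm{pa}(k)$, then $k\ne j$, because $T\ne\mathrm{pa}(j)$. In that case $T$ is one of the listed exceptions, and (7) gives $\|\theta(u)_{-j}\|\ge|\theta(u)_k|\ge c$. This cannot occur for $K=1$. In all other cases we show that $V_m(\theta(u))\ge\tau$, which also implies $\|\theta(u)_{-j}\|^2\ge\tau$.

*Step 2: an uncancelled branch.* Call an edge $z\to z'$ *free* if, after it is deleted from $\mathcal T$, the component of $z$ contains no member. For a free edge,
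$$f_l=f_{z'}A_{z'z}P_{zl}\quad\text{for every ancestor }l\text{ of }z\text{ in }\mathcal T.\tag{8}$$
We claim that some free edge has $|f_{z'}|\ge c$, with $z'$ within distance $C$ of $j$.

Delete $k$ and consider the $d$ components containing its regulators. If one of them has no member, the edge from that regulator to $k$ proves the claim.

Otherwise each component has exactly one member, since $|U|\le d+1$. As $U\ne\{k\}\cup\mathrm{pa}(k)$, the component of some regulator $i$ has its member $k'\ne i$. Then
$$f_i=f_kA_{ki}+u_{k'}P_{k'i}.$$
There are two cases.

- Suppose $|f_i|\ge|f_kA_{ki}|/2$. Gene $i$ has at least two regulators, and $k'$ lies beyond at most one of them. So some edge into $i$ is free.
- Otherwise $|u_{k'}P_{k'i}|\ge c$. Then $k'$ is downstream of $i$ at bounded distance, and $|u_{k'}|\ge c$. The path from $k'$ to any other member starts against an arrow, so $f_{k'}=u_{k'}$. Any edge into $k'$ that is not on the path from $i$ is free, and one exists because $d\ge2$.

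This proves the claim.

*Step 3: counting loci.* Put $\omega=(2m)^{-\kappa/2}$. Starting from $z$, follow every chain of regulators upstream, and stop at the first $l$ with $|P_{zl}|<\omega$. Each chain stops within $C\log m$ steps. The stopping genes are therefore distinct and lie within distance $r/2$ of $j$.

By the definition of $\kappa$, the values $|P_{zl}|^{2/\kappa}$ at the stopping genes sum to 1. Each is below $1/(2m)$, so there are more than $2m$ stopping genes. Each of them has $|P_{zl}|\ge\omega\min_ia_i$.

If $r$ is a large enough multiple of $\log m$, then (7) and (8) give $|\theta(u)_l|\ge c\omega$ at all stopping genes. Hence
$$V_m(\theta(u))\ge cm\omega^2\ge c\,m^{1-\kappa}.\qquad∎$$

### S8 Proof of Theorem 3

(a) Take $\tau=cm^{1-\kappa}$ from Lemma 4. For large $p$, condition (2) holds when $n\ge C_2(\log p)^{1+\kappa}/\Lambda$. An $r$-regular gene has at most $\Delta$ exceptional rivals. Since $\kappa>2$, we have $\delta^2\le\tau\le1/m$. Theorem 1(b) bounds the error probability by $C/\log p$. If $K=1$, there are no exceptional rivals and Theorem 1(a) applies.

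(b) Read backwards, the directed walks ending at a given gene embed in the infinite $d$-ary tree with edge weights $a_1,\dots,a_d$. Fix an integer $k\ge1$ and put $\omega=k^{-\kappa/2}$. Stop each branch of this tree when its weight first falls below $\omega$.

As in S7, the stopping weights are at least $\omega\min_ia_i$, and their powers $2/\kappa$ sum to 1. So there are at most $Ck$ stopping vertices, and fewer vertices precede them. The stopping vertices and all their continuations have total weight at most $Ck\omega/(1-\bar a)$.

Thus, outside some set of $Ck$ loci, each profile has $\ell_1$ norm at most $Ck\omega$. Removing its next $k$ largest entries leaves a sum of squares at most $(Ck\omega)^2/k\le Ck^{1-\kappa}$. Together with $\tau_1\le1$, this gives $\tau_k\le Ck^{1-\kappa}$ for all $k$. By (6) with $\beta=1+\kappa$,
$$J_n\le C(n\Lambda)^{1/(1+\kappa)}=o(\log p).$$
Theorem 2 completes the proof. ∎

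## References

Cai,X. *et al.* (2013) Inference of gene regulatory networks with sparse structural equation models exploiting genetic perturbations. *PLoS Comput. Biol.*, **9**, e1003068.

Charikar,M. *et al.* (2004) Finding frequent items in data streams. *Theor. Comput. Sci.*, **312**, 3–15.

Chen,C. *et al.* (2018) A two-stage penalized least squares method for constructing large systems of structural equations. *J. Mach. Learn. Res.*, **19**.

Chen,L. *et al.* (2024) Discovery and inference of a causal network with hidden confounding. *J. Am. Stat. Assoc.*, **119**; arXiv:2309.09420.

Erdős,P. and Sachs,H. (1963) Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe*, **12**, 251–257.

Gao,B. and Cui,Y. (2015) Learning directed acyclic graphical structures with genetical genomics data. *Bioinformatics*, **31**, 3953–3960.

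Haldane,J.B.S. (1919) The combination of linkage values, and the calculation of distances between the loci of linked factors. *J. Genet.*, **8**, 299–309.

Hütter,J.-C. and Rigollet,P. (2019) Estimation rates for sparse linear cyclic causal models. arXiv:1906.03371.

Jansen,R.C. and Nap,J.-P. (2001) Genetical genomics: the added value from segregation. *Trends Genet.*, **17**, 388–391.

Lin,W. *et al.* (2015) Regularization methods for high-dimensional instrumental variables regression with an application to genetical genomics. *J. Am. Stat. Assoc.*, **110**, 270–288.

Liu,X. *et al.* (2019) Trans effects on gene expression can drive omnigenic inheritance. *Cell*, **177**, 1022–1034.

Logsdon,B.A. and Mezey,J. (2010) Gene expression network reconstruction by convex feature selection when incorporating genetic perturbations. *PLoS Comput. Biol.*, **6**, e1001014.

Ludl,A.-A. and Michoel,T. (2020) Comparison between instrumental variable and mediation-based methods for reconstructing causal gene networks in yeast. arXiv:2010.07417.

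Nelson,J. and Nguyen,H.L. (2013) OSNAP: faster numerical linear algebra algorithms via sparser subspace embeddings. In: *Proc. 54th IEEE Symposium on Foundations of Computer Science*, pp. 117–126.

Oliveira,R.I. (2016) The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Relat. Fields*, **166**, 1175–1194.

Pfister,N. and Peters,J. (2022) Identifiability of sparse causal effects using instrumental variables. arXiv:2203.09380.

Rudelson,M. and Vershynin,R. (2013) Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, **18**, no. 82.

Schur,F. *et al.* (2026) Many experiments, few repetitions, unpaired data, and sparse effects: is causal inference possible? arXiv:2601.15254.

Yang,Y. and Barron,A. (1999) Information-theoretic determination of minimax rates of convergence. *Ann. Stat.*, **27**, 1564–1599.

Zhu,J. *et al.* (2004) An integrative genomics approach to the reconstruction of gene networks in segregating populations. *Cytogenet. Genome Res.*, **105**, 363–374.

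Zou,J. *et al.* (2026) Using heteroscedasticity for causal discovery under hidden confounding. arXiv:2610.21219.
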